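# Strong Incentive Compatibility Is Almost Free in Thick Online Housing Markets with Few Kinds of Items and I.I.D. Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online housing market of Lesca (2025), each agent arrives with one item and must leave with one by her deadline. A mechanism is strongly incentive compatible (SIC) if no agent ever gains by misreporting her preferences, arriving late or leaving early. The individually rational SIC mechanism of that paper holds a single round of exchange, and Lesca asks whether more is possible. We answer positively when the items are identical copies of $k$ kinds. Our randomized online mechanism uses neither money nor spare items, and it is individually rational and SIC on every instance, for every outcome of its lottery.

For efficiency, suppose that endowments and preferences are i.i.d. from an unknown distribution, independently of the timing. Suppose also that the market has known thickness $m$: at least $m$ of the last $2m$ arrivals are present, and stays have a known bound within which only $\mathrm{poly}(m)$ agents arrive. For fixed $k$, the outcome is then Pareto optimal and in the weak core of the *offline* market, apart from start-up and closing losses and an expected $O((\log m/m)^{1/3})$ fraction of the agents, however long the market runs. For each fixed distribution the fraction is $O(\sqrt{\log m/m})$. If the distribution is known, the distribution of individual outcomes under any individually rational, strategy-proof offline mechanism can be reproduced with the latter error. The exponent $1/2$ is optimal: in a market with two kinds and geometric stays, truthful departures force a loss of $\Omega(1/\sqrt m)$, while $O(1/m)$ is attainable without this requirement.

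## 1. Introduction

In a housing market, every agent owns one indivisible item, and the items are reallocated without payments (Shapley & Scarf, 1974). When all agents are available at once, Gale's top trading cycle (TTC) procedure solves the problem. It is individually rational, Pareto optimal and strategy-proof (Roth, 1982), and no coalition can make all its members better off by trading on its own.

Many exchanges never gather their participants at one time. Lesca (2025) models this by giving each agent an arrival and a departure time, which she can manipulate along with her preferences. He proves that an online algorithm that is always Pareto optimal can be neither individually rational nor immune to timing manipulations. His one nontrivial strongly incentive compatible (SIC) mechanism applies TTC once, to agents present at a single instant. In a market of steady size, the fraction of agents who trade therefore tends to zero as the horizon grows. He asks for SIC mechanisms that allow more exchanges, and suggests weakening incentive compatibility under probabilistic assumptions.

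We show that no weakening is needed when there are $k$ kinds of items and agents are indifferent between copies of a kind, as with room categories, work shifts or book titles. We introduce the *dealer procedure*, a lottery over deterministic online algorithms, each of which is individually rational and SIC on all instances. Probability enters only the efficiency analysis. There we assume that endowments and preferences are i.i.d. and independent of the timing. We also assume that the market has thickness $m$ and that stays are limited, in the sense of Definition 4, with known parameters. For fixed $k$, and with $\mathrm{poly}(m)$ agents per period, we obtain three results.

1. **The offline core is nearly attainable.** Without knowing the distribution, the procedure is Pareto optimal and in the weak core up to an expected $O((\log m/m)^{1/3})$ fraction of the agents. For each fixed distribution the fraction is $O(\sqrt{\log m/m})$. The benchmark ignores all time constraints, and the bounds do not depend on the horizon. The first $2m$ agents to leave, and agents who never see a period satisfying our assumptions, are counted separately (Theorem 7).

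2. **Every offline mechanism is nearly attainable.** For a fixed known distribution, the procedure reproduces the distribution of individual outcomes under any individually rational, strategy-proof offline mechanism. The error is $O(\sqrt{\log m/m})$, with the same exceptions (Theorem 8).

3. **The exponent $1/2$ is optimal.** In a market with two kinds and geometric stays, every online mechanism that elicits departure times truthfully loses $\Omega(1/\sqrt m)$. Without this requirement the loss can be $O(1/m)$ (Theorem 10 and Proposition 11).

Most agents in our procedure choose from a menu that they cannot influence. The difficulty is to honor these choices, because the market owns no items and arrivals may stop at any moment. A few agents, the dealers, stand ready to absorb any imbalance. This creates a new incentive problem: by keeping the market open today, a dealer may let others use up a trade that she could have had tomorrow. We resolve it with one rule. A dealer who will have another opportunity is never allowed to influence the market unless she trades at once.

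### Outline

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the dealer procedure and proves its incentive properties. Section 5 analyzes its efficiency. Section 6 determines the cost of incentive compatibility when stays are geometric.

## 2. Related Works

### 2.1 Large Offline Markets

Kannan, Morgenstern, Rogers and Roth (2015) study exchange with $k$ kinds of goods under privacy constraints. Like them, we count the agents who could benefit from a Pareto improvement. Leshno and Lo (2021) describe TTC in a continuum economy through balance equations and budget sets, and our Lemma 6 is a simple case of their construction. Lotteries over menus are a standard description of large-market mechanisms (Ashlagi & Shi, 2016). Large markets are often used to obtain approximate incentive compatibility (Azevedo & Budish, 2019). Here incentives are exact and only efficiency is approximate.

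### 2.2 Online Problems with Strategic Agents

The closest work is Lesca (2025), whose notions of online algorithm and incentive compatibility we adopt. That paper treats distinct items with strict preferences, a case in which our efficiency bounds are vacuous.

For auctions, Hajiaghayi, Kleinberg and Parkes (2004) learn from an initial group of agents. Hajiaghayi, Kleinberg, Mahdian and Parkes (2005) relate truthfulness to monotonicity in the reported window. Bredin, Parkes and Duong (2007) turn static double auctions into truthful dynamic ones, using payments and a bound on patience. They let an offer survive into a later period only if it has not affected which other offers survive. Our treatment of returning dealers follows a similar principle, but our incentive guarantees need no payments and no bound on stays.

Without money, Akbarpour, Li and Oveis Gharan (2020) elicit departure times in an approximate equilibrium of a random compatibility market. Our lower bound borrows their observation that, under memoryless departures, losses are proportional to the pool of unmatched agents. Akbarpour, Combe, He, Hiller, Shimer and Tercieux (2020) separate giving from receiving in kidney exchange. Highsmith (2026) allocates objects online with asymptotic efficiency and asymptotic strategy-proofness, for agents without endowments whose arrival times are fixed. We know of no earlier exchange mechanism for general ordinal preferences over kinds that combines exact SIC with asymptotic efficiency.

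## 3. Preliminary

Let $K$ be a set of $k\ge2$ *kinds*. Agent $i$ owns an item of kind $e_i\in K$, has a strict order $\succ_i$ on $K$, and has arrival and departure times $a_i<d_i$. Her *type* is $(e_i,\succ_i)$. She is *present* at time $t$ if $a_i\le t<d_i$. An *instance* $I$ is a finite set of agents with fixed names, in which no two arrivals or departures coincide. Its *schedule* lists only the names and the times. We write $I_{<t}$ for the restriction of $I$ to the agents who arrive before $t$, and $\mathrm{best}_\succ(S)$ for the best kind in $S$.

An *allocation* $M$ gives each agent a kind, and uses each kind as often as it occurs among the endowments. It is *compatible* if the items can be distributed accordingly, with each agent receiving an item that arrived before her departure. An *exchange algorithm* $\mathcal A$ returns a compatible allocation on every instance. An agent makes her report and deposits her item on arrival, so she cannot misreport $e_i$. She collects an item on departure.

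**Definition 1** (Lesca, 2025). An exchange algorithm is

- *online* if always $\mathcal A_i(I)=\mathcal A_i(I_{<d_i})$;
- *individually rational* (IR) if always $\mathcal A_i(I)\succeq_i e_i$;
- *SIC* if $\mathcal A_i(I)\succeq_i\mathcal A_i(I')$ whenever $I'$ differs from $I$ only in that $i$ reports some $\succ_i'$ and times $a_i\le a_i'<d_i'\le d_i$.

Restricting the deviations to $a_i'=a_i$ defines *$d$-IC*. Restricting them to preferences defines *WIC*.

A randomized mechanism is a lottery over online exchange algorithms. It has a property *universally* if each of these algorithms has it.

**Example 1.** Running TTC at fixed dates is not SIC. Let agent $i$ own kind 1, rank $3\succ_i2\succ_i1$, and be present at two dates. At the first date she meets only an owner of 2, and at the second only an owner of 3. Both would trade only for kind 1. If $i$ takes part at the first date, she gives up her item for kind 2, and she would have gained by arriving late. If she takes part only at her last date and the owner of 3 never comes, she would have gained by leaving early.

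We use one number to measure the distance from both Pareto optimality and the core.

**Definition 2.** The *defect* $\mathrm{def}(M)$ is the least size of a set $X$ of agents for which there are prices $p:K\to\mathbb R$ such that, for every $i\notin X$ and $y\in K$,
$$y\succ_i M(i)\quad\Longrightarrow\quad p(y)>\max\{p(e_i),\,p(M(i))\}.$$

Offline TTC, with copies ranked in a fixed order, has defect zero: a kind is priced higher the earlier it is exhausted.

**Proposition 1.** *Let $r=\mathrm{def}(M)$. An allocation that Pareto-dominates $M$, compatible or not, strictly improves at most $kr$ agents. A coalition that can strictly improve all its members by redistributing its own endowments has at most $kr$ members.*

*Proof.* Let $M'$ be the new assignment. For each strictly improved agent, draw an arc from $M(i)$ to $M'(i)$ in the first case, and from $e_i$ to $M'(i)$ in the second. Every kind has equal in-degree and out-degree, so the arcs split into cycles of length at most $k$. The price rises along the arc of every agent outside $X$. Hence each cycle contains an agent of $X$. ∎

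We use three standard inequalities (Boucheron, Lugosi, & Massart, 2013; Okamoto, 1959).

- **Chernoff.** A sum of independent indicators with mean $\nu$ is at most $(1-\delta)\nu$ with probability at most $\exp(-\delta^2\nu/2)$.
- **Bernstein.** A sum of independent centered variables, bounded by $b$ in absolute value and of total variance at most $v$, is at least $\sqrt{2v\ell}+2b\ell/3$ with probability at most $e^{-\ell}$.
- **Okamoto.** The frequency $\hat p$ of an event of probability $p$ in $s$ independent trials satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>\eta)\le2e^{-s\eta^2}$.

## 4. The Dealer Procedure

### 4.1 Plans and Sessions

The procedure is guided by a plan, which assigns roles to the agents.

**Definition 3.** A *plan* consists of the following.

1. A partition of $K$ into *sectors*, and a set of *arcs* $xy$ between distinct kinds of the same sector, which makes each sector strongly connected.
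2. An integer *quota* $R_c\ge k^2$ for each arc $c$.
3. For each kind $x$, a distribution over the roles of its owners. An owner of $x$ can be a *customer* with a menu $S$, where $x\in S$ and $S$ lies in the sector of $x$. She can be a *dealer* for an arc $xy$, with a *parity* in $\{0,1\}$. She can also be *idle*.

A *cut* is a nonempty proper subset $U$ of a sector, and $R(U)$ is the total quota of the arcs leaving $U$. A *ledger* is a vector $z\in\mathbb Z^K$ that sums to zero on each sector. We write $z(U)=\sum_{x\in U}z_x$, and call $z$ *covered* if $z(U)\le R(U)$ for every cut. By the feasible flow theorem of Gale (1957), every covered ledger admits an integer vector $q(z)$ with
$$0\le q_c(z)\le R_c\quad\text{and}\quad z+\sum_{xy}q_{xy}(z)\,(\mathbf 1_y-\mathbf 1_x)=0. \tag{1}$$
Fix one such vector for each covered $z$, with $q(0)=0$. Also fix an integer circulation $g$ on the arcs with $1\le g_c\le k^2$. One is obtained by adding up a simple cycle through each arc.

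The procedure has three inputs: an integer $m\ge1$, a duration $\Delta>0$, and a *planner*, which maps $2m$ types to a plan. Every name receives an independent uniform *ticket* in $[0,1]$. This is the only randomization.

The first $2m$ agents to leave keep their kinds. Let $\tau$ be the last of their departure times. At time $\tau$, the planner computes a plan from their types, and this plan is never changed. The role of each other agent is drawn from the distribution for her kind, as a fixed function of her ticket.

Put $t_j=\tau+j\Delta$ for $j\ge0$. *Session $j$* opens at $t_j$, after any event at that time. Unless it stops early, it handles the events in $(t_j,t_{j+1}]$. Sessions make irrevocable *promises*. A leaving agent collects an item of her promised kind, or of her own kind if she has no promise.

A session ignores idle agents and agents who already hold a promise. Session $j$ also ignores every dealer for $xy$ who is not *eligible*, meaning that she has the parity of $j$ and prefers $y$ to $x$. An eligible dealer is *returning* if $d_i>t_{j+2}$, and *final* otherwise.

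---

**Algorithm 1: Session $j$ of the dealer procedure**

*At the opening:*

1. For each arc $c$, let the queue $Q_c$ list its present eligible dealers. Returning dealers come first, and each of the two groups is ordered by arrival.
2. While some queue contains a returning dealer and $|Q_c|\ge g_c$ for all $c$, call Draft$(g)$.
3. Set $z\leftarrow0$ and call Check.
4. Call Serve on the present customers, in order of arrival.

*Afterwards:*

5. When a customer arrives, call Serve on her. Do the same for a returning dealer for $xy$, with menu $\{x,y\}$.
6. When a final dealer arrives, append her to her queue.
7. When a queued dealer leaves, remove her from her queue and call Check.
8. At $t_{j+1}$, after any event at that time, call Settle and stop.

*Subroutines:*

- **Draft$(q)$.** For each arc $xy$, remove the first $q_{xy}$ dealers from $Q_{xy}$ and promise them $y$.
- **Settle.** Call Draft$(q(z))$ and set $z\leftarrow0$.
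- **Check.** If $|Q_c|\le R_c$ for some arc, or $z(U)\ge R(U)$ for some cut, call Settle and stop the session. Otherwise the check is *passed*.
- **Serve$(i)$.** Promise $i$ her best kind $y$ in her menu, and add $\mathbf 1_y-\mathbf 1_{e_i}$ to $z$. If the number of agents served in this session is a multiple of $m$, call Settle. Then call Check.

---

**Example 2.** Take one sector with arcs $12$, $23$ and $31$. A customer who owns 1 chooses 2 and leaves with a copy deposited by a dealer. If the session settles now, it drafts one dealer for $23$ and one for $31$, which completes a trading cycle. Suppose instead that a customer who owns 2 arrives and chooses 1. The ledger returns to zero and the dealer's copy is replaced. The two customers have exchanged items without meeting.

**Proposition 2.** *For all inputs and tickets, the dealer procedure is an online, IR exchange algorithm.*

*Proof.* After a passed check, $|Q_c|\ge R_c+1$ and $z(U)\le R(U)-1$ for all arcs and cuts. Whenever Settle is called with $z\ne0$, at most one ledger update or one removal in line 7 has occurred since the last passed check. So $z$ is covered and $|Q_c|\ge R_c$, and the call can be executed.

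By (1), and because $g$ is a circulation, the sum of $\mathbf 1_{\text{promised kind}}-\mathbf 1_{e_i}$ over all promises equals $z$ between steps. It is zero when no session is running.

Consider the moment just after a departure at time $t$ has been processed. If a session is running, imagine calling Settle. This affects only present agents. Afterwards, the kinds due to all agents who have arrived form a permutation of their endowments. Hence, for each kind, the number of items due to agents who have left by $t$ is at most the number deposited by $t$. Every leaving agent can thus be supplied from the stock, which yields a compatible allocation.

What happens up to time $d_i$ depends only on $I_{<d_i}$, so the algorithm is online. Every promise is at least as good as the agent's own kind, so it is IR. ∎

### 4.2 Strong Incentive Compatibility

A final dealer can influence a session without trading, but she will attend no later session of her parity. Line 2 ensures that a returning dealer has no such influence.

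**Lemma 3.** *If a returning dealer receives no promise in a session, then the session makes the same promises as it would without her.*

*Proof.* If she arrives after the opening, the session has already stopped, since otherwise line 5 would serve her.

Suppose that she is in $Q_c$ at the opening. In each iteration of line 2 she is behind the first $g_c\ge1$ dealers of $Q_c$, and these are returning too. So the iteration also takes place without her, and drafts the same agents. The loop ends while she is still waiting, so some queue is then shorter than its entry of $g$. This also holds without her. As $g\le R$, the session stops at line 3 in both cases, with $z=0$. ∎

**Theorem 4.** *For all inputs and tickets, the dealer procedure is SIC.*

*Proof.* Fix the reports of all agents other than $i$. Let $T$ be the run in which $i$ is truthful, and $D$ the run in which she reports $(a_i',d_i',\succ_i')$. By IR, we may assume that $D$ promises her a kind other than $e_i$, say in session $j$. Then $d_i\ge d_i'>t_j$. She is not among the first $2m$ agents to leave in either run. So $\tau$, the plan and her role are the same in both runs.

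*Customers.* Until she is served, a customer has no effect on a run. Suppose that $T$ never serves $i$. Then both runs agree with the run without $i$, up to the moment when $D$ serves her. Since $a_i\le a_i'$, her turn in session $j$ comes no later in $T$ than in $D$. A stopped session never resumes, so the session is still running at her turn in $T$, a contradiction. Hence $T$ serves her and gives her the best kind in her menu. The kind she receives in $D$ belongs to the same menu.

*Dealers.* A dealer for $xy$ always receives $x$ or $y$. If she prefers $x$, she obtains it in $T$. So let $y\succ_i x$, and suppose for a contradiction that $T$ never makes her a promise. We compare the runs in three stages.

*(a) Before session $j$.* Sessions of the other parity ignore $i$. In a session $j'\le j-2$ of her own parity, she is returning in both runs, because $d_i\ge d_i'>t_j\ge t_{j'+2}$. By Lemma 3, the runs make the same promises before session $j$.

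*(b) The opening of session $j$.* The queues agree apart from $i$. If $i$ is returning in $D$, she is returning in $T$. Moreover:

> $(*)$ If $i$ is queued in $D$, then she is queued in $T$, at least as far ahead.

Thus whenever the condition of line 2 holds in $D$, it holds in $T$. Conversely, an iteration in $T$ does not draft $i$. As in Lemma 3, its condition then holds without $i$, and hence in $D$. By $(*)$, it drafts the same agents in both runs. So the two loops coincide and neither drafts $i$.

Since $D$ makes her a promise later in this session, $D$ passes the check in line 3. So does $T$, whose queues are at least as long. The loop in $T$ therefore ended because no returning dealer was left. In particular, if $i$ is present at the opening in $T$, she is final in $T$.

*(c) The rest of session $j$.* Consider the steps before the one in which $D$ makes its promise to $i$. We claim that throughout these steps both sessions are running, serve the same agents, have the same ledger, have the same queues apart from $i$, and satisfy $(*)$.

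Indeed, $D$ passes every check during these steps. Hence so does $T$, whose queues are at least as long. Calls to Settle use the same vector $q(z)$ and do not draft $i$, so they draft the same agents. If $i$ arrives after the opening in $T$, she does so no later than in $D$, and finds the session running. She is not served, so she is final and joins her queue. Thus $i$ is final in $T$ in every case, and she is final in $D$ because $d_i'\le d_i$. Final dealers are ordered by arrival, and she leaves no earlier in $T$ than in $D$. So $(*)$ persists, which proves the claim.

Being final in $D$, agent $i$ receives her promise there from a call to Settle. At the start of that step she is queued in both runs, so the queues have equal lengths. Run $T$ therefore makes the same call, with the same vector $q(z)$. By $(*)$ it drafts $i$, a contradiction. ∎

## 5. Plans for Thick Markets

From now on, types are drawn independently from a distribution $F$. The schedule is arbitrary, but is fixed before the types and tickets are drawn. The planner uses one further parameter $B\ge2m$.

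**Definition 4.** An agent *meets* period $j$ if she is present at some time in $[t_j,t_{j+1}]$. The period is *regular* if

1. at every time in it, at least $m$ of the $2m$ most recent arrivals are present, and
2. at most $B$ agents meet it, and each of them has $d_i-a_i\le\Delta$.

An agent is *regular* if she meets some regular period. We write $n$ for the number of agents and $n_0$ for the number who are not regular.

These notions depend only on the schedule. They allow many agents to leave immediately, and they place no restriction on reports. We put
$$\ell=2k^2+3\ln B,\qquad \eta=\sqrt{\ell/m}.$$
Note that $1/B\le\eta^2$.

### 5.1 The Plan Derived from an Estimate

For a distribution $G$ on types and kinds $x\ne y$, let $w^G_{xy}$ be the probability that an agent owns $x$ and prefers $y$ to $x$. Let $w_*$ be the least positive value of $w^F_{xy}$, or 1 if there is none.

A *menu lottery* $\mu$ gives, for each kind $x$, a distribution $\mu_x$ over menus containing $x$. Let $f^G(V,U)$ be the probability that an agent owns a kind in $V$ and chooses a kind in $U$, when her type is drawn from $G$ and her menu from $\mu$. We say that $\mu$ *clears* $G$ if the numbers $f^G_{xy}=f^G(\{x\},\{y\})$ form a circulation. For $x\ne y$ we always have $f^G_{xy}\le w^G_{xy}$.

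A *choice event* is a set of types of the form
$$\{(x,\succ):x\in V,\ \mathrm{best}_\succ(S_x)\in U\},$$
where $U,V\subseteq K$ and $x\in S_x\subseteq K$ for each $x$. There are at most $2^{k^2+k}$ choice events. Call $G$ *accurate* if $|\sqrt{G(A)}-\sqrt{F(A)}|\le\eta$ for every choice event $A$. In that case, for every menu lottery,
$$\Big|\sqrt{w^G_{xy}}-\sqrt{w^F_{xy}}\Big|\le\eta,\qquad \Big|\sqrt{f^G(V,U)}-\sqrt{f^F(V,U)}\Big|\le\eta. \tag{2}$$
The first inequality concerns a single choice event. The second follows from the triangle inequality in $L^2$, because $f^G(V,U)$ is the average of $G(A)$ over the random menus $(S_x)$.

Given $G$ and a threshold $\lambda$, call a pair $xy$ *heavy* if $w^G_{xy}\ge\lambda$. The sectors are the strongly connected components of the graph of heavy pairs. The arcs are the heavy pairs inside sectors. Let $\mu$ be a menu lottery that clears $G$ and whose menus lie within sectors. Set
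$$R_c=\Big\lceil 7km\eta\sqrt{w^G_c}\,\Big\rceil,\qquad \beta_c=\frac{400k\eta}{\sqrt{w^G_c}},\qquad \beta=2\max_x\sum_{\text{arcs }xy}\beta_{xy}.$$
For each arc $xy$ and each parity, an owner of $x$ becomes a dealer with probability $\beta_{xy}$. With probability $1-\beta$ she becomes a customer, with a menu drawn from $\mu_x$. Otherwise she is idle.

This defines the plan $\Pi(G,\lambda,\mu)$, provided that $\lambda\ge4\eta^2$ and $\beta<1$. We then call it *proper*. Otherwise we use singleton sectors and make everyone idle. For a proper plan,
$$k^2\le\ell\le R_c\le8km\eta\sqrt{w^G_c}.$$
Also, if $w^G_c\ge w$ for all arcs, then
$$\beta\le 800k^2\eta/\sqrt{w}. \tag{3}$$

**Proposition 5.** *Condition on the types of the first $2m$ agents to leave. Suppose that the plan is a proper plan $\Pi(G,\lambda,\mu)$ with $G$ accurate, and that period $j$ is regular. With probability at least $1-1/(2B)$, session $j$ passes all its checks. In that case every customer who meets the period is served by its end.*

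*Proof.* The agents who meet the period still have independent types and tickets. Their stays are at most $\Delta$. So every eligible dealer among them is final, and she holds no promise at $t_j$ because she arrived after $t_{j-1}$.

*The ledger.* List the customers who meet the period in order of arrival. Those served in earlier sessions form an initial segment of the list: when one of them was served, all her predecessors were present and had already been served. So the ledger of session $j$ is always the total contribution of at most $m$ consecutive customers in the list.

Condition on which agents are customers. The probability $1-\beta$ is the same for all kinds, so the customers are independent, with types drawn from $F$ and menus from $\mu$.

Fix a cut $U$, write $\bar U=K\setminus U$, and let $h\ge\lambda$ be the largest $w^G_c$ over arcs leaving $U$. Every pair from $U$ to the rest of its sector has $w^G_{xy}\le h$, whether it is heavy or not. As $\mu$ clears $G$,
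$$f^G(\bar U,U)=f^G(U,\bar U)\le k^2h/4.$$
By (2) and $\eta\le\sqrt h/2$, the square roots of $f^F(\bar U,U)$ and $f^F(U,\bar U)$ are at most $k\sqrt h$ and differ by at most $2\eta$. These two numbers are the probabilities that a customer changes $z(U)$ by $+1$ and by $-1$. Her contribution therefore has mean at most $4k\eta\sqrt h$ and variance at most $2k^2h$.

Apply Bernstein's inequality with $b=2$, and recall that $\ell=m\eta^2$. Except with probability $e^{-\ell}$, a given run of at most $m$ customers contributes less than
$$4km\eta\sqrt h+2km\eta\sqrt h+\tfrac43m\eta^2\le7km\eta\sqrt h\le R(U).$$
There are at most $B^2$ runs and $2^k$ cuts.

*The supply of dealers.* We fix some *test sets* of $m$ agents, determined by the schedule. Let $H\ge m$ agents be present at $t_j$, and put $s=\lfloor H/m\rfloor$. Split the earliest $sm$ of them into $s$ consecutive groups of size $m$. For each event time $t\in(t_j,t_{j+1}]$, choose a set $W_t$ of $m$ present agents among the $2m$ most recent arrivals. The groups and the sets $W_t$ make at most $3B$ test sets.

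By (2), $w^F_c\ge w^G_c/4$ for every arc. So the expected number of eligible dealers for $c$ in a test set is
$$m\beta_cw^F_c\ge100km\eta\sqrt{w^G_c}\ge12R_c.$$
By Chernoff's inequality there are at least $6R_c$ of them, except with probability $e^{-3R_c/2}\le e^{-\ell}$.

The probability that any of these bounds on runs or test sets fails is at most
$$(2^kB^2+3k^2B)\,e^{-\ell}\le\frac1{2B}.$$
Assume that none fails. Then the ledger never stops the session, and it remains to consider the queues.

*The queues.* At the opening, $|Q_c|\ge6sR_c$. Line 2 does nothing, and line 4 settles at most $s$ times. Hence all checks in lines 3 and 4 are passed.

Consider a later check at time $t$, all earlier checks having been passed. We count the dealers for $c$ in $W_t$ who have been drafted.

- If $s\le2$, line 4 drafted at most $2R_c$ of them. If $s\ge3$, line 4 drafted at most $sR_c\le6(s-2)R_c$ dealers for $c$, all from the first $s-2$ groups. Each of those is followed by at least $2m$ arrivals, so none belongs to $W_t$.
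- After the opening, a member of $W_t$ can be drafted only in a settlement triggered by a customer who arrived after her. Fewer than $2m$ customers arrived after the earliest member of $W_t$. So there were at most two such settlements, which drafted at most $2R_c$ dealers for $c$.

At least $2R_c>R_c$ dealers thus remain in $Q_c$, and the check is passed. ∎

### 5.2 The Top Trading Cycle Plan

To learn an efficient plan, we run TTC within each sector on the continuum economy $G$, in the manner of Leshno and Lo (2021).

**Lemma 6.** *For every $G$ and every partition into sectors, each sector can be ordered as $x_1,\dots,x_s$ so that some menu lottery clears $G$ using only menus of the form $S_r=\{x_r,\dots,x_s\}$.*

*Proof.* Treat each sector separately. Let $S_1$ be the sector, and put $\rho_x=1$ for its kinds.

At step $r$, consider the continuous-time Markov chain on $S_r$ whose rate $A_{xy}$ is the $G$-probability of owning $x$ and choosing $y$ from $S_r$. It has a stationary distribution $\pi$, which means that $(\pi_xA_{xy})$ is a circulation. Let $\alpha\ge0$ be the largest number with $\alpha\pi\le\rho$ on $S_r$. Set $\mu_x(S_r)=\alpha\pi_x$ for $x\in S_r$, and subtract $\alpha\pi$ from $\rho$. Some $x_r\in S_r$ now has $\rho_{x_r}=0$. Put $S_{r+1}=S_r\setminus\{x_r\}$.

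Every kind is eventually removed with $\rho_x=0$, so each $\mu_x$ is a distribution. The flow $f^G$ is a sum of circulations. ∎

The *TTC planner* lets $G$ be the empirical distribution of its $2m$ types and puts $\lambda=\eta^{2/3}$. It takes $\mu$ from Lemma 6 and returns $\Pi(G,\lambda,\mu)$. It needs to know neither $F$ nor $n$.

**Theorem 7.** *The dealer procedure with the TTC planner is online, universally IR and universally SIC. For every schedule and every distribution $F$ of i.i.d. types, its allocation $M$ satisfies*
$$\mathbb E[\mathrm{def}(M)]\le n_0+2000\,k^2\,n\,\min\Big\{\eta^{2/3},\ \frac{\eta}{\sqrt{w_*}}\Big\},\qquad\text{where }\ \eta=\sqrt{\frac{2k^2+3\ln B}{m}}.$$

*Proof.* The first sentence follows from Proposition 2 and Theorem 4.

Call agent $i$ *good* if she is a served customer and the pair $e_iy$ is heavy for every $y\succ_ie_i$. Number the sectors so that every heavy pair between different sectors leads to a higher number. Choose prices that increase with the sector number and satisfy $p(x_1)>\dots>p(x_s)$ within each sector.

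Let $i$ be good, with menu $S_r$, and let $y\succ_iM(i)$. Then $y\succ_ie_i$, so $e_iy$ is heavy. Hence $y$ lies in a higher sector, or in the same sector but outside $S_r$. In either case $y$ costs more than every kind in $S_r$, including $e_i$ and $M(i)$. So the defect is at most the number of agents who are not good.

By Okamoto's inequality, $G$ is inaccurate with probability at most $2^{k^2+k+1}e^{-2\ell}\le1/(2B)$. Given an accurate $G$ and a proper plan, Proposition 5 shows that a regular agent fails to be good with probability at most
$$\frac1{2B}+\beta+\sum_{xy\text{ not heavy}}w^F_{xy}. \tag{4}$$
Let $\varepsilon$ be the minimum in the statement. We may assume $2000k^2\varepsilon<1$.

*Case 1: $w_*<4\lambda$.* Here $\eta/\sqrt{w_*}>\lambda/2$, so $\lambda\le2\varepsilon<1/2$. As $\eta^2=\lambda^3$, we have $\lambda\ge4\eta^2$. By (3), $\beta\le800k^2\lambda<1$, so the plan is proper. If $G$ is accurate, every pair that is not heavy has $w^F_{xy}\le(\sqrt\lambda+\eta)^2\le9\lambda/4$. Adding the probability of an inaccurate $G$ to (4) gives at most
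$$\frac1B+803k^2\lambda\le804k^2\lambda\le2000k^2\varepsilon.$$

*Case 2: $w_*\ge4\lambda$.* Here $\varepsilon=\eta/\sqrt{w_*}$ and $\lambda\le1/4$, so again $\lambda\ge4\eta^2$. Let $G$ be accurate. If $w^F_{xy}=0$, then $w^G_{xy}\le\eta^2$ and the pair is not heavy. If $w^F_{xy}>0$, then $\sqrt{w^G_{xy}}\ge\frac34\sqrt{w_*}\ge\sqrt\lambda$ and the pair is heavy. So the sum in (4) vanishes. By (3), $\beta\le1067k^2\varepsilon<1$, and the plan is proper. The total probability is at most $1/B+1067k^2\varepsilon\le2000k^2\varepsilon$.

Summing over the regular agents and adding $n_0$ gives the bound. ∎

Together with Proposition 1, the theorem bounds the number of agents whom any offline Pareto improvement can help, and the size of any blocking coalition. The coalition may even consist of agents who are never present together. A spell in which the market is thin does no lasting harm, because each regular period is analyzed regardless of what happened before it.

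### 5.3 Plans Based on Offline Mechanisms

The decision maker may prefer another offline rule to TTC, for example one designed for a welfare or distributional objective. Let $\Phi$ be any lottery over deterministic, IR, strategy-proof offline mechanisms for some fixed number of agents. Let $P_\Phi$ be the joint distribution of the type and the assigned kind of a uniformly random agent, when types are i.i.d. from $F$.

**Theorem 8.** *For every $F$ and $\Phi$ there is a plan, depending on both, with the following property. On every schedule, with types i.i.d. from $F$, the joint distribution of the type and the assigned kind of each regular agent is within total variation distance $801k^2\eta/\sqrt{w_*}$ of $P_\Phi$. The resulting dealer procedure is online, universally IR and universally SIC.*

*Proof.* Fix a deterministic mechanism in $\Phi$, an agent, her kind $x$, and the types of the other agents. Let $S$ be the set of kinds that she can obtain by varying her reported order. By IR, ranking $x$ first gives her $x$, so $x\in S$. By strategy-proofness she receives her best kind in $S$.

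Let $\mu_x$ be the distribution of $S$ when the mechanism, the agent and the other types are random. Drawing a type from $F$ and choosing from a menu drawn from $\mu$ produces exactly $P_\Phi$. Every allocation preserves the number of items of each kind, so $\mu$ clears $F$.

Take $G=F$, which is accurate, and $\lambda=w_*$. A pair of distinct kinds with positive flow lies on a cycle of such pairs, and all of them are heavy. So all flow stays within sectors. We may therefore intersect each menu with the sector of its owner, which changes her choice with probability zero. Use the plan $\Pi(F,w_*,\mu)$.

We may assume $801k^2\eta/\sqrt{w_*}<1$. Then $w_*\ge4\eta^2$, and (3) gives $\beta\le800k^2\eta/\sqrt{w_*}<1$, so the plan is proper. Conditional on being a customer, an agent's type and best kind in her menu have distribution $P_\Phi$. By Proposition 5, the distance is at most $\beta+1/(2B)$. ∎

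Conversely, on a fixed schedule, a universally IR and SIC online mechanism is itself an offline mechanism of the above sort. So, for a fixed $F$, the two classes attain the same distributions of individual outcomes in the limit where $\eta$ and $n_0/n$ tend to zero.

## 6. The Price of Incentive Compatibility

We now consider memoryless departures. In the *geometric market*, agent $i\in\{1,\dots,n\}$ arrives at time $i$. If she is present at an integer time $t$, she leaves at time $t+2^{-i}$ with probability $1/(8m)$, independently of everything else. The term $2^{-i}$ only keeps the events distinct.

**Corollary 9.** *Fix $k$ and $F$. In the geometric market, the dealer procedure with the TTC planner, $\Delta=m^2$ and $B=2m^2$ satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E[\mathrm{def}(M)]}{n}=O\Big(\sqrt{\frac{\log m}{m}}\Big)\qquad\text{as }m\to\infty.$$

*Proof.* We bound $\mathbb E[n_0]$. Agent $i$ is regular if $\tau\le i\le n-\Delta$ and the following two conditions hold.

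1. No agent with a stay longer than $\Delta$ is present during $[i-\Delta,i+\Delta]$.
2. For every integer $t\ge2m$ in this interval, at least $m$ of the agents $t-2m+1,\dots,t$ are still present at time $t+1$.

Indeed, the period containing time $i$ lies in this interval, and under condition 1 at most $2\Delta=B$ agents meet it.

A stay exceeds an integer $r$ with probability $(1-1/(8m))^r$. Summing over the agents, condition 1 fails with probability at most $(3\Delta+1+8m)e^{-m/8}$. In condition 2, each agent is present with probability at least $3/4$. By Chernoff's inequality, that condition fails with probability at most $(2\Delta+1)e^{-m/12}$.

Finally, $\tau$ is at most the last departure time among the first $2m$ arrivals, so $\mathbb E[\tau]$ is bounded independently of $n$. Hence $\limsup_n\mathbb E[n_0]/n=O(m^2e^{-m/12})$. Now apply Theorem 7 conditionally on the schedule. ∎

Let $F_2$ be the distribution with two kinds in which an agent owns a uniformly random kind and prefers the other. The next theorem shows that Corollary 9 is tight for $F_2$ up to the factor $\sqrt{\log m}$. It requires much less than universal SIC.

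**Theorem 10.** *Consider a randomized online mechanism for two kinds. Suppose that on no instance can an agent raise her probability of receiving her preferred kind by announcing an earlier departure. In the geometric market with types from $F_2$,*
$$\mathbb E[\mathrm{def}(M)]\ge\frac{n-16m}{28\sqrt m}-\frac{\sqrt n}2.$$

*Proof.* We may assume $n>16m$. Say that an agent *fails* if she receives her own kind. For an integer $t\le n$, let $I_t$ consist of the first $t$ agents, with their true departure times.

Let $L_t$ be the number of agents who leave in $(t,t+1)$ and fail in $I_t$. The mechanism is online, so these agents have the same outcomes in every $I_{t'}$ with $t'\ge t$. Thus $\sum_tL_t$ is at most the total number $L$ of failures in $I_n$. Let $V_t$ be the number of agents who are present at $t$ and fail in $I_t$.

Fix an agent $i\le t$. Condition on her presence at $t$, on all types, and on the other departure times. With probability $1/(8m)$ she leaves at $t+2^{-i}$. By the incentive assumption, her probability of failing in $I_t$ is at least as large with this departure time as with any later one. Summing over $i$ gives
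$$\mathbb E[V_t]\le8m\,\mathbb E[L_t]. \tag{5}$$

Let $\sigma_i=\pm1$ encode the kind of agent $i$. In any allocation, equally many owners of the two kinds succeed. So $\sum_{i\le t}\sigma_i$ equals the sum of $\sigma_i$ over the agents who fail in $I_t$. Compare this identity at $t$ and at $t+b$, where $b=16m$. The agents who left before $t$ cancel, which leaves
$$\Big|\sum_{i=t+1}^{t+b}\sigma_i\Big|\le V_t+V_{t+b}+\sum_{s=t}^{t+b-1}L_s.$$

A sum $Z$ of $b$ independent uniform signs has $\mathbb E[Z^2]=b$ and $\mathbb E[Z^4]\le3b^2$. Hölder's inequality then gives $\mathbb E|Z|\ge\sqrt{b/3}$. Take expectations, sum over $t=1,\dots,n-b$, and use (5):
$$(n-b)\sqrt{b/3}\le(16m+b)\,\mathbb E[L].$$
Hence $\mathbb E[L]\ge(n-16m)/(14\sqrt m)$.

For any prices, some kind costs at least as much as the other, and all its failing owners must belong to the set $X$ of Definition 2. The numbers of failing owners of the two kinds differ by $|\sum_{i\le n}\sigma_i|$, whose mean is at most $\sqrt n$. So $\mathbb E[\mathrm{def}(M)]\ge(\mathbb E[L]-\sqrt n)/2$. ∎

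This loss is caused by private departure times. To see this, consider Lesca's serial dictatorship by ascending departure, applied to the agents who prefer the other kind. Each of them takes that kind on leaving if it is in their common stock. All other agents keep their items. With two kinds, this algorithm is online and IR. It is also WIC, since an agent who prefers her own kind obtains it, and any other agent can only forgo her chance to trade by lying.

**Proposition 11.** *In the geometric market with types from $F_2$, this algorithm satisfies $\mathbb E[\mathrm{def}(M)]=O(n/m+m)$.*

*Proof.* The defect is at most the number of failures. Let $Y$ be the number of items of kind 1 in stock, minus the number of present agents who want kind 1. The corresponding quantity for kind 2 is $-Y$.

An arrival changes $Y$ by an independent uniform sign, so it raises $\mathbb E[Y^2]$ by 1. A successful departure leaves $Y$ unchanged. At a failure, $|Y|$ drops from $H$ to $H-1$, where $H$ is the number of agents who want the same kind as the leaving agent, counted just before she leaves. Since $Y$ starts and ends at zero, the expected sum of $2H-1$ over all failures is $n$. So the expected number of failures with $H\ge m/4$ is at most $4n/m$.

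Now condition on an agent's kind and on her departure in $(t,t+1)$, where $2m\le t\le n$. Each other agent among the last $2m$ arrivals independently has her kind and is present at $t+1$ with probability at least $3/8$. There are at least $m$ such agents, so $H<m/4$ has probability at most $e^{-m/48}$ by Chernoff's inequality. In expectation, at most $10m$ agents leave outside this range of times. The total is at most $4n/m+ne^{-m/48}+10m$. ∎

## 7. Conclusion and Future Works

Exact Pareto optimality is incompatible with individual rationality and with truthful timing in an online housing market (Lesca, 2025). We have shown that the conflict vanishes asymptotically in thick markets with finitely many kinds and i.i.d. types, while IR and SIC remain exact. Table 1 compares the mechanisms. Under the threshold-triggered partition, only agents present at one instant trade, so in the long run almost all agents keep their kinds.

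**Table 1.** Long-run defect per agent in the geometric market with types from $F_2$.

| Mechanism | IR | WIC | SIC | Defect per agent |
|---|:-:|:-:|:-:|---|
| Serial dictatorship by departure, two-kind version | ✓ | ✓ | | $O(1/m)$ (Prop. 11) |
| TTC with the threshold-triggered partition (Lesca, 2025) | ✓ | ✓ | ✓ | $1/2$ |
| Dealer procedure with the TTC planner | ✓ | ✓ | ✓ | $O(\sqrt{\log m/m})$ (Cor. 9) |
| Every $d$-IC online mechanism | | | | $\Omega(1/\sqrt m)$ (Thm. 10) |

Several questions remain open. When $F$ may vary with $m$, the worst-case exponent lies between $1/3$ and $1/2$, and we do not know its value. Our constants and our dependence on $k$ are not optimized, and it would be useful to know how many kinds a market of given thickness can sustain. Finally, our efficiency analysis assumes that the distribution of types does not change over time and is independent of the length of stay. The incentive guarantees need neither assumption, but we do not know how much efficiency survives without them.
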